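# Exact Admissible Lipschitz Constants for $H_\infty$ Observer Design in Three Classes of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider the largest Lipschitz constant for which every known, globally Lipschitz nonlinearity admits an observer with a prescribed decay rate and a finite $\mathcal L_2$ gain. It is determined exactly for three classes of real plants: unstructured plants with at most one weakly measured direction, unstructured plants with two unmeasured states, and plants that are left invertible from the nonlinearity. In the first class it is given by one LMI problem with a nonsymmetric variable. Already for third-order plants, it can exceed both the limit of quadratic Lyapunov designs and the complex distance to undetectability by an arbitrarily large factor. Every smaller constant is tolerated by a periodically reset bank of Luenberger observers, which needs only a one-dimensional grid in the first class. For every plant and every admissible constant, the decay rate can also be removed from the LMI that minimizes the attenuation level. Where that LMI is infeasible, the gain is proved finite but not optimal.

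## 1 Introduction

State estimation for linear systems with a Lipschitz nonlinearity has been studied for fifty years, and a basic question is how large the Lipschitz constant may be. Thau [2] gave a Lyapunov test for a given observer gain, and Rajamani [3] gave a design condition in the frequency domain. Rajamani and Cho [4] linked the problem to the distance to unobservability, a link re-examined by Aboky et al. [5]. Pertew et al. [6] allowed the gain to be dynamic. Abbaszadeh and Marquez [1] made the Lipschitz constant $\gamma$ a design objective. Their main result, [1, Theorem 5], is a linear matrix inequality (LMI) problem that optimizes $\gamma$ together with the attenuation level $\mu$ at a fixed decay rate $\beta$. Other LMI designs reduce conservatism by output injection inside the nonlinearity [7], incremental multipliers [8], polytopic embeddings [9] or, recently, a reconstructed output derivative [10]. All of these give only sufficient conditions for the existence of an observer, based on a positive definite quadratic form or an $H_\infty$ bound. On the other hand, incremental detectability is necessary for robust estimation [11]. It is also sufficient for moving horizon estimators, which solve a nonconvex problem over the whole state [12]. That theory does not say for which Lipschitz constants detectability holds.

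In this paper, we compute the supremum $\gamma^*$ of the constants that any observer can tolerate, for the three classes named above. An unmeasured direction is *weakly measured* if its influence on the derivative of the measured state is at most $\gamma$. The main observation is that, with only one such direction, the Lipschitz constraint on indistinguishable trajectories becomes convex. Only real modes can then obstruct estimation. We also construct an observer for every $\gamma<\gamma^*$, using a Lyapunov matrix that may be indefinite. The final design meets every specification $(\gamma,\mu,\beta)$ certified by [1, Theorem 5] for globally Lipschitz systems.

Several tools come from earlier work. Real eigenvector tests for convex processes are due to Aubin, Frankowska and Olech [13], and our planar argument adapts the method of Filippov [14]. Indefinite Lyapunov matrices are the basis of dominance analysis [15]. Banks of observers, rescaled grids and the uniting of two observers appear in [16], [17] and [18], respectively.

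Section 2 states the problem, and Section 3 computes $\gamma^*$. Section 4 constructs the observer, and Section 5 optimizes the attenuation level. Section 6 compares the results with earlier designs.

## 2 Preliminaries and Problem Statement

The plant is
$$\dot x=Ax+G\Phi(Ex,u)+Bw,\qquad y=Cx+Dw,\tag{1}$$
with real matrices, $x\in\mathbb R^n$, $y\in\mathbb R^p$, $G\in\mathbb R^{n\times q}$ and $w\in\mathcal L_2[0,\infty)$. The *unstructured* case $G=E=I$ is the model of [1]. The input $u$ and the map $\Phi$ are known, $t\mapsto\Phi(\chi,u(t))$ is locally integrable for each $\chi$, and
$$|\Phi(\chi_1,u)-\Phi(\chi_2,u)|\le\gamma|\chi_1-\chi_2|\quad\text{for all }\chi_1,\chi_2,u,\tag{2}$$
where $\gamma>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced or the $\mathcal L_2$ norm. The Luenberger observer is
$$\dot{\hat x}=A\hat x+G\Phi(E\hat x,u)+L(y-C\hat x).\tag{3}$$

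Fix $\beta\ge0$, and put $e=x-\hat x$ and $z=He$. We seek a causal observer and constants $c$, $\mu$ and $\beta'>\beta$, independent of $\Phi$ and $u$, such that
$$|e(t)|\le c\,\mathrm e^{-\beta't}|e(0)|\ \text{ if }w=0,\qquad \|z\|\le\mu\|w\|\ \text{ if }e(0)=0.\tag{4}$$

A *silent trajectory* is a solution on $[0,\infty)$, with measurable $v$, of
$$\dot e=Ae+Gv,\qquad Ce=0,\qquad |v|\le\gamma|Ee|.\tag{5}$$
We call $\gamma$ *admissible* if $\mathrm e^{\beta t}e(t)\to0$ for every silent trajectory. Let $\gamma^*$ be the supremum of the admissible constants, or $0$ if there are none. Proposition 1 and Theorem 4 show that (4) can be met with a finite $\mu$ exactly when $\gamma$ is admissible.

Let $\gamma_{\mathbb R}$ be the least norm of a real $\Delta$ for which $(A+G\Delta E,C)$ has an unobservable eigenvalue with real part at least $-\beta$, or $\infty$ if there is none. Clearly $\gamma^*\le\gamma_{\mathbb R}$. Allowing complex $\Delta$ defines the *complex distance to undetectability*.

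**Proposition 1.** *If $\gamma$ is not admissible, there are $\Phi$ and $u$ satisfying (2) for which no estimator driven by $(u,y)$ achieves $\mathrm e^{\beta t}(x-\hat x)\to0$ for all initial states, even with $w=0$.*

**Proof:** Take a silent trajectory with $\mathrm e^{\beta t}e\not\to0$. Let $\Phi(\chi,u)=u\chi$, where $u$ ranges over the matrices of norm at most $\gamma$. Put $u(t)=v(Ee)^T/|Ee|^2$, and $u(t)=0$ where $Ee=0$. The solutions $x=0$ and $x=e$ produce the same data, so the estimator fails on one of them. $\triangle$

We need two lemmas. The first is a standard uniformity argument.

**Lemma 1.** *Let $\gamma$ be admissible. There are $\beta_0>\beta$ and $c_0$ such that, for all $b\in[\beta,\beta_0]$, every solution of $\dot e=Ae+Gv+d$, $|v|\le\gamma|Ee|$ on an interval $[0,t]$ satisfies*
$$\mathrm e^{bt}|e(t)|\le c_0\Big[|e(0)|+\Big(\int_0^t\mathrm e^{2bs}\big(|d|^2+|Ce|^2\big)ds\Big)^{1/2}\Big].\tag{6}$$

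**Proof:** For a solution on $[0,T_0]$, put $\delta^2=\int_0^{T_0}(|d|^2+|Ce|^2)$. We claim that for some $T_0\ge1$, the condition $\delta\le|e(0)|/T_0$ implies $\mathrm e^{\beta t_1}|e(t_1)|\le\frac12|e(0)|$ at some $t_1\in[1,T_0]$.

Otherwise there are solutions $e^i$ on $[0,i]$ with $|e^i(0)|=1$, $\delta\le1/i$ and $\mathrm e^{\beta t}|e^i(t)|>\frac12$ on $[1,i]$. On compact intervals, $e^i$ is bounded and $\dot e^i$ is bounded in $\mathcal L_2$. Along a subsequence, $e^i\to e$ uniformly and $v^i\to v$ weakly on every compact interval. On each such interval $|\int v|\le\int\gamma|Ee|$, so $|v|\le\gamma|Ee|$ almost everywhere. Hence $e$ is silent and $\mathrm e^{\beta t}|e(t)|\ge\frac12$ for $t\ge1$, a contradiction.

If instead $\delta>|e(0)|/T_0$, Gronwall's inequality bounds $|e(T_0)|$ by a multiple of $\delta$. Put $\beta_0=\beta+T_0^{-1}\ln\frac32$. In both cases there is $t_1\in[1,T_0]$ with
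$$\mathrm e^{bt_1}|e(t_1)|\le\tfrac34|e(0)|+c\delta.$$
Repeat this step from $t_1,t_2,\dots$ as long as $t_i+T_0\le t$. Each time, $\mathrm e^{bt_{i+1}}|e(t_{i+1})|$ is at most $\frac34\mathrm e^{bt_i}|e(t_i)|$ plus $c$ times the square root in (6). Summing the geometric series, and using Gronwall's inequality on the remaining interval, gives (6). $\triangle$

**Lemma 2 [19].** *A real symmetric polynomial matrix $R(\tau)$ of degree $2d$ that is positive semidefinite for all real $\tau$ equals $S(\tau)^TS(\tau)$ for a real, possibly rectangular, polynomial matrix $S$ of degree at most $d$.*

## 3 The Maximum Admissible Lipschitz Constant

### 3.1 An LMI with a Nonsymmetric Variable

In Sections 3.1 and 3.2, $G=E=I$ and $\operatorname{rank}C=p<n$. After an orthogonal change of state and an invertible change of output,
$$C=[\,I\ \ 0\,],\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad A_{12}^TA_{12}=\operatorname{diag}(\sigma_1^2,\dots,\sigma_{n-p}^2),$$
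with $0\le\sigma_1\le\sigma_2\le\cdots$. If $n-p=1$, set $\sigma_2=\infty$. The weakly measured directions are those with $\sigma_i\le\gamma$. Write $e=(e_1,\xi)$, $v=(v_1,v_2)$ and $\bar A=A_{22}+\beta I$.

**Theorem 1.** *Let $\gamma_1^2$ be the maximum of $g$ over scalars $g$ and square, not necessarily symmetric, matrices $W$ subject to*
$$W+W^T\succeq0,\qquad\begin{bmatrix}\bar A^TW+W^T\bar A-A_{12}^TA_{12}+gI&W^T\\W&-I\end{bmatrix}\preceq0.\tag{7}$$
*Then*
$$\gamma_1=\min\{|(\lambda I-A)e|:\ \lambda\in\mathbb R,\ \lambda\ge-\beta,\ Ce=0,\ |e|=1\}.\tag{8}$$
*Every $\gamma<\min(\gamma_1,\sigma_2)$ is admissible, and no $\gamma\ge\gamma_1$ is admissible. In particular, if $\gamma_1\le\sigma_2$, then $\gamma^*=\gamma_1$.*

**Proof:** *The value of the LMI problem.* Define $\gamma_1$ by (8). The quadratic form of the block matrix in (7) is
$$\psi(\xi,v_2)=2(\bar A\xi+v_2)^TW\xi+g|\xi|^2-|A_{12}\xi|^2-|v_2|^2.$$
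Suppose (7) holds, and take $v_2=(\nu I-\bar A)\xi$ with $\nu\ge0$. The first term is then nonnegative, so
$$R(\nu):=(\nu I-\bar A)^T(\nu I-\bar A)+A_{12}^TA_{12}-gI\succeq0\quad\text{for }\nu\ge0.$$
With $\nu=\lambda+\beta$, this is equivalent to $g\le\gamma_1^2$.

Conversely, let $g=\gamma_1^2$. Lemma 2 factors $R(\tau^2)$ with $S=S_0+\tau S_1+\tau^2S_2$. Comparing the even coefficients gives
$$S_0^TS_0=R(0),\qquad S_2^TS_2=I,\qquad S_0^TS_2+S_2^TS_0+S_1^TS_1=-\bar A-\bar A^T.$$
For $W=-\bar A-S_2^TS_0$ we obtain $W+W^T=S_1^TS_1$ and $\psi=-|S_0\xi+S_2(\bar A\xi+v_2)|^2$. Thus (7) holds.

*Necessity.* If $(\lambda,e)$ attains the minimum in (8), then $\mathrm e^{\lambda t}e$ is silent for every $\gamma\ge\gamma_1$. Such a $\gamma$ is not admissible.

*Sufficiency.* Let $\gamma<\min(\gamma_1,\sigma_2)$ and let $e$ be a nonzero silent trajectory. Since $|\dot e|\le(\|A\|+\gamma)|e|$, it never vanishes. The condition $Ce=0$ forces $e_1=0$ and $v_1=-A_{12}\xi$. Under these two linear constraints, $|v|\le\gamma|e|$ is equivalent to
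$$\sum_{i\ge2}(\sigma_i^2-\gamma^2)\xi_i^2+|v_2|^2\le(\gamma^2-\sigma_1^2)\xi_1^2.\tag{9}$$
Therefore $\gamma\ge\sigma_1$, and $|e|\le\kappa_0|\xi_1|$ for a constant $\kappa_0$. In particular, $\xi_1$ never changes sign. Replacing $e$ by $-e$ if necessary, assume $\xi_1>0$. Then $(e,v)$ lies almost everywhere in the set $\mathcal K$ defined by the two linear constraints, (9) and $\xi_1\ge0$. This set is a closed convex cone.

Suppose that, for some $\lambda\ge-\beta$, the integral
$$f(t)=\int_t^\infty\mathrm e^{-\lambda s}\xi_1(s)\,ds$$
converges. By convexity, $(\bar e,\bar v)=\int_t^\infty\mathrm e^{-\lambda s}(e,v)\,ds$ belongs to $\mathcal K$. Hence $C\bar e=0$ and $|\bar v|\le\gamma|\bar e|$. Integration by parts gives
$$(\lambda I-A)\bar e=\bar v+\mathrm e^{-\lambda t}e(t).$$
By (8),
$$(\gamma_1-\gamma)f(t)\le(\gamma_1-\gamma)|\bar e|\le\mathrm e^{-\lambda t}|e(t)|\le-\kappa_0f'(t).$$
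So $f(t)\le f(0)\mathrm e^{-ht}$, where $h=(\gamma_1-\gamma)/\kappa_0$ does not depend on $\lambda$. It follows that the integral converges for every exponent greater than $\lambda-h$.

The integral converges for $\lambda>\|A\|+\gamma$, so finitely many such steps show that it converges for $\lambda=-\beta$. Then $\mathrm e^{\beta t}e$ and its derivative are integrable, and $\mathrm e^{\beta t}e\to0$. $\triangle$

**Remark 1.** With $W=W^T\succ0$, (7) is the usual quadratic Lyapunov inequality for the unmeasured state. The improvement comes from dropping the symmetry of $W$.

### 3.2 Two Unmeasured States

Let $n-p=2$. Theorem 1 leaves open only the range $\sigma_2\le\gamma<\gamma_1$. Put $\xi_\theta=(\cos\theta,\sin\theta)^T$ and
$$a_1(\theta)=\xi_\theta^T\bar A\xi_\theta,\qquad a_2(\theta)=\xi_{\theta+\pi/2}^T\bar A\xi_\theta,\qquad r(\theta)=\big(\gamma^2-|A_{12}\xi_\theta|^2\big)^{1/2}.$$

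**Theorem 2.** *Let $n-p=2$ and $\sigma_2\le\gamma<\gamma_1$. For each $\theta$, the real solutions $m$ of $a_1-ma_2+r\sqrt{1+m^2}<0$ form a nonempty, possibly unbounded interval $(m_-(\theta),m_+(\theta))$. If*
$$\int_0^\pi m_-\,d\theta<0<\int_0^\pi m_+\,d\theta,\tag{10}$$
*then $\gamma$ is admissible. If (10) fails, then $\gamma^*\le\gamma$.*

**Proof:** For a nonzero trajectory write $\xi=\mathrm e^{\ell-\beta t}\xi_\theta$. Then (5) says exactly that $(\dot\ell,\dot\theta)$ lies in the closed disc $\mathcal D_\theta$ with centre $(a_1,a_2)$ and radius $r$. The inequality for $m$ says that $d_1<md_2$ for all $(d_1,d_2)\in\mathcal D_\theta$. Since $\gamma<\gamma_1$, the disc misses the ray $\{(\nu,0):\nu\ge0\}$. Strict separation and compactness of the disc give such an $m$.

The set of solutions $(\theta,m)$ is open and has convex sections. A partition of unity therefore gives a continuous $\pi$-periodic selection $m_0(\theta)$. The function $m_-$ is upper semicontinuous, so it is the decreasing limit of continuous periodic functions $g_j>m_-$. Each $\min(g_j,m_0)$ is a selection, and the integrals of these selections tend to $\int m_-$. The same argument applies to $m_+$.

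Under (10), a convex combination of two selections is a selection $m$ with mean zero. Along silent trajectories, the derivative of $\ell-\int_0^\theta m$ is then bounded above by a negative constant. Since $\int_0^\theta m$ is bounded, $\ell\to-\infty$, and $\gamma$ is admissible.

Now suppose $\int m_-\ge0$, the other case being symmetric. Choose $\bar m\ge\max(1,\sup m_0)$. For almost every $\theta$, $m_-(\theta)$ is finite and equals $d_1/d_2$ at a tangency point $d(\theta)\in\mathcal D_\theta$ with $d_2>0$. Given $\gamma'>\gamma$, put $\varepsilon=(\gamma'-\gamma)/2$. The velocity
$$(\dot\ell,\dot\theta)=\big(d_1(\theta)+\varepsilon,\ d_2(\theta)+\varepsilon/\bar m\big)$$
lies in the disc for $\gamma'$, and its slope $\dot\ell/\dot\theta$ is at least $m_-(\theta)$. The angular speed is bounded above and below by positive constants, so separation of variables gives a trajectory. Over each half turn, $\ell$ changes by at least $\int_0^\pi m_-\ge0$. Hence $\gamma'$ is not admissible. $\triangle$

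Theorems 1 and 2 determine $\gamma^*$ for every unstructured plant with one or two unmeasured states.

**Remark 2.** The condition on $\sigma_2$ in Theorem 1 cannot be omitted. Following the stability radius examples in [21], take $\beta=0$, $A_{12}=0$ and $A_{22}=\begin{bmatrix}-1&M^2\\-1&-1\end{bmatrix}$ with $M\ge1$. A real perturbation of norm below $1$ leaves the trace of $A_{22}$ negative and its determinant positive, so $\gamma_1\ge\gamma_{\mathbb R}\ge1$. For $\gamma<1$, however, the input $v_2=(0,\gamma|\xi_1|\operatorname{sign}\xi_2)$ multiplies the amplitude of $\mathrm e^t\xi$ by $\sqrt{(1+\gamma)/(1-\gamma)}$ in each half turn. A half turn takes time $O(1/M)$, so $\gamma^*\to0$ as $M\to\infty$.

### 3.3 Left Invertible Plants

We return to general $G$ and $E$, and assume that $C(sI-A)^{-1}G$ has full column rank as a rational matrix. This holds for every observable plant in which $G$ is a single nonzero column.

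Let $\mathcal V$ be the largest subspace of $\ker C$ with $A\mathcal V\subseteq\mathcal V+\operatorname{im}G$. Trajectories with zero output lie in $\mathcal V$, and left invertibility is equivalent to $\ker G=0$ and $\mathcal V\cap\operatorname{im}G=0$ [20]. So there is a unique linear map $F$ on $\mathcal V$ for which $Z=A+GF$ maps $\mathcal V$ into itself. The eigenvalues of $Z$ on $\mathcal V$ are the *zeros*. Let $\mathcal V_\rho$ be the span of the real and imaginary parts of the eigenvectors whose eigenvalues have real part $\rho$.

**Theorem 3.** *For a left invertible plant, $\gamma$ fails to be admissible if and only if there are $\rho\ge-\beta$ and a nonzero $h\in\mathcal V_\rho$ with*
$$|F\mathrm e^{Zt}h|\le\gamma|E\mathrm e^{Zt}h|\quad\text{for all }t\ge0.\tag{11}$$
*Suppose in addition that the zeros with real part at least $-\beta$ are simple, and that two of them have the same real part only if they are conjugate. For each such zero $\lambda$, with eigenvector $h_\lambda$, let $X_\lambda=[\operatorname{Re}h_\lambda\ \ \operatorname{Im}h_\lambda]$. Then, with $\min\emptyset=\infty$,*
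$$\gamma^*=\gamma_{\mathbb R}=\min_{\lambda}\ \min\big\{\gamma\ge0:\ (FX_\lambda)^TFX_\lambda\preceq\gamma^2(EX_\lambda)^TEX_\lambda\big\}.\tag{12}$$

**Proof:** The silent trajectories are the solutions of $\dot e=Ze$ in $\mathcal V$ that satisfy $|Fe|\le\gamma|Ee|$. If (11) holds, then $\mathrm e^{Zt}h$ is one of them, and its norm is comparable to $\mathrm e^{\rho t}$. Hence $\gamma$ is not admissible.

Conversely, let $e$ be silent with $\mathrm e^{\beta t}e\not\to0$. In its Jordan expansion, let $\rho$ be the largest real part that occurs, and let $j$ be the largest power of $t$ at that real part. Then $\rho\ge-\beta$ and
$$e(t)=t^j\mathrm e^{\rho t}\big(\mathrm e^{(Z-\rho I)t}h+o(1)\big),\qquad 0\ne h\in\mathcal V_\rho.$$
On $\mathcal V_\rho$, the map $Z-\rho I$ is diagonalizable over $\mathbb C$ with imaginary eigenvalues. So there are $t_i\to\infty$ with $\mathrm e^{(Z-\rho I)t_i}h\to h$. Evaluate $|Fe|\le\gamma|Ee|$ at time $t+t_i$, divide by the scalar factor and let $i\to\infty$. This gives (11).

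Under the additional assumption, $\mathcal V_\rho=\operatorname{im}X_\lambda$ is a line, or a plane in which the orbit of $h$ passes through every direction. Thus (11) means that $|Fx|\le\gamma|Ex|$ on all of $\mathcal V_\rho$, which is the matrix inequality in (12). In that case define $\Delta(Ex)=Fx$ on $E\mathcal V_\rho$, and $\Delta=0$ on its orthogonal complement. Then $\|\Delta\|\le\gamma$, and $\lambda$ is an unobservable eigenvalue of $(A+G\Delta E,C)$. Hence $\gamma_{\mathbb R}\le\gamma^*$. $\triangle$

**Remark 3.** If $q\le p\le n$, then (12) holds for almost all $(A,G,C)$. To see this, keep $q$ rows $C_1$ of $C$ with $C_1G$ invertible. Then $Z$ is a restriction of the map $(I-G(C_1G)^{-1}C_1)A$ on $\ker C_1$. That map depends linearly and surjectively on $A$, so its eigenvalues satisfy the assumption for almost every $A$.

## 4 An $H_\infty$ Observer with Guaranteed Decay Rate

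This section applies to every plant (1). The gain is $L=P^{-1}Y$, where $\alpha>\beta$ and
$$\begin{bmatrix}A^TP+PA-YC-C^TY^T+2\alpha P+\gamma^2E^TE&PG\\G^TP&-I\end{bmatrix}\prec0.\tag{13}$$
The matrix $P$ is symmetric and nonsingular, but need not be positive definite. Let $k$ be the number of its negative eigenvalues, and put $V(e)=e^TPe$.

**Proposition 2.** *For large $\alpha$, (13) always has a solution. In the setting of Section 3.1, it has one in which $k$ is the number of indices with $\sigma_i\le\gamma$. In particular, $k\le1$ is possible when $\gamma<\sigma_2$.*

**Proof:** For the first claim take $P=-I$ and $Y=0$. For the second, let $\Pi$ project onto the coordinates with $\sigma_i>\gamma$. Put $\xi_+=\Pi\xi$, $\xi_-=\xi-\xi_+$ and
$$V(e)=|e_1|^2+\alpha^{-2}|\xi_+-\alpha^2\Pi A_{12}^Te_1|^2-\gamma^2\alpha^{-1}|\xi_-|^2.$$
This form is nonsingular and has the stated $k$. On the subspace $e_1=0$, the quadratic form of (13) does not involve $Y$. As $\alpha\to\infty$, it converges there to
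$$-\big(|A_{12}\xi_+|^2-\gamma^2|\xi_+|^2\big)-|A_{12}\xi_++v_1|^2-|v_2|^2-\gamma^2|\xi_-|^2,$$
which is negative definite. Fix a large $\alpha$. By Finsler's lemma, (13) then holds when $Y$ is a large multiple of $C^T$. $\triangle$

Let the orthonormal columns of $U\in\mathbb R^{n\times k}$ span the negative eigenspace of $P$. The observer has positive parameters $T,b,\vartheta,\kappa$ and a positive integer parameter $N$. Put $\Sigma=\{-1,-1+1/N,\dots,1\}^k$, $t_j=jT$, $\bar x_0=\hat x(0)$ and $\varrho_0=0$. On $[t_j,t_{j+1})$ it works as follows.

1. For each $s\in\varrho_j\Sigma$, run a copy $\hat x_s$ of (3) from $\bar x_j+Us$. The estimate is the copy with $s=0$.
2. For each copy, accumulate
$$J(s)=|s|+\Big(\int_{t_j}^{t_{j+1}}\mathrm e^{2b(t-t_j)}|y-C\hat x_s|^2dt\Big)^{1/2}.\tag{14}$$
3. At $t_{j+1}$, choose a minimizer $s_j$ of $J$ on the grid and set
$$\bar x_{j+1}=\hat x_{s_j}(t_{j+1}),\qquad\varrho_{j+1}=\vartheta\big(\varrho_j+\kappa J(s_j)\big).\tag{15}$$

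The bank has $(2N+1)^k$ copies and stores no past data. For $k=0$ it reduces to (3).

**Theorem 4.** *Let $\gamma$ be admissible, and let (13) hold. The parameters can be chosen independently of $\Phi$ and $u$ so that the bank satisfies (4) with $H=I$ and a finite $\mu$.*

**Proof:** Fix $\beta<\beta'<b\le\min(\alpha,\beta_0)$. Write $\bar e_j=x(t_j)-\bar x_j$, $e_s=x-\hat x_s$ and $\omega_j=\|w\|_{\mathcal L_2[t_j,t_{j+1}]}$. Time is measured from $t_j$, and $c_T$ denotes constants that may depend on $T$. We regard $\hat x_s$ and $J(s)$ as defined for all $s\in\mathbb R^k$.

*A small cost implies a small error.* Apply Lemma 1 with $d=Bw-L(y-C\hat x_s)$ and $Ce_s=(y-C\hat x_s)-Dw$. For every $s$,
$$|e_s(T)|\le\vartheta\big(|\bar e_j|+J(s)\big)+c_T\omega_j,\qquad\vartheta:=c_0(1+\|L\|)\mathrm e^{-bT}.\tag{16}$$

*Some $s$ has a small cost.* By (2) and the strictness of (13), there are $\varepsilon_0,c>0$ with
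$$\tfrac{d}{dt}V(e_s)+2\alpha V(e_s)\le-\varepsilon_0|e_s|^2+c|w|^2.\tag{17}$$
The difference of two copies satisfies the same inequality without the term in $w$. Let $\nu>0$ be the smallest modulus of an eigenvalue of $P$. Then
$$-\|P\|\,\big|U^T(e_s-e_{s'})(T)\big|^2\le V\big((e_s-e_{s'})(T)\big)\le-\nu\,\mathrm e^{-2\alpha T}|s-s'|^2.$$
So the continuous map $s\mapsto U^Te_s(T)$ is injective and has closed range in $\mathbb R^k$. Its range is open by invariance of domain, and the map is therefore onto.

Choose $s^*$ with $U^Te_{s^*}(T)=0$. Then $V(e_{s^*}(T))\ge0$, while
$$V(e_{s^*}(0))\le\|P\||\bar e_j|^2-\nu|U^T\bar e_j-s^*|^2.$$
Integrating (17) gives
$$\varepsilon_0\int_0^T\mathrm e^{2\alpha t}|e_{s^*}|^2dt+\nu|U^T\bar e_j-s^*|^2\le\|P\||\bar e_j|^2+c_T\omega_j^2.$$
Since $b\le\alpha$, there is a constant $\kappa>0$, independent of $T$, such that
$$|s^*|\le J(s^*)\le\kappa|\bar e_j|+c_T\omega_j.\tag{18}$$

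*The recursion.* Choose $T$ so large that $(1+2\kappa)\vartheta<\mathrm e^{-\beta'T}$. By Gronwall's inequality, $J$ is Lipschitz in $s$ with a constant $\Lambda_T$ that does not depend on the signals. Choose $N\ge\sqrt k\,\Lambda_T$, and put $f_j=\max(0,\kappa|\bar e_j|-\varrho_j)$.

By (18), the distance from $s^*$ to the grid is at most $f_j+c_T\omega_j+\sqrt k\,\varrho_j/N$. Hence
$$J(s_j)\le2\varrho_j+c_T(f_j+\omega_j).$$
Also, (15) and (16) give $\kappa|\bar e_{j+1}|\le\varrho_{j+1}+\vartheta f_j+c_T\omega_j$. Therefore
$$f_{j+1}\le\vartheta f_j+c_T\omega_j,\qquad\varrho_{j+1}\le(1+2\kappa)\vartheta\,\varrho_j+c_T(f_j+\omega_j).$$
This nonnegative triangular recursion has spectral radius below $\mathrm e^{-\beta'T}$. Since $\kappa|\bar e_j|\le\varrho_j+f_j$, we obtain
$$|\bar e_j|\le c_T\Big(\mathrm e^{-\beta't_j}|e(0)|+\sum_{i<j}\mathrm e^{-\beta'(t_j-t_i)}\omega_i\Big).$$
Within the $j$th interval, $|e(t)|\le c_T(|\bar e_j|+\omega_j)$. The decay estimate follows, and Young's convolution inequality gives the finite gain. $\triangle$

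**Remark 4.** Lemma 1 is proved by compactness, so no explicit bound on $T$, $N$ or this gain is obtained.

## 5 Combined Performance

In [1, Theorem 5], one Lyapunov matrix must certify both the decay rate and the attenuation level. Here the two requirements are separated. Consider the problem of minimizing $\zeta$ over $Q\succ0$, $X$ and $\tau>0$ subject to
$$\begin{bmatrix}A^TQ+QA-XC-C^TX^T+\tau\gamma^2E^TE+H^TH&QG&QB-XD\\ *&-\tau I&0\\ *&*&-\zeta I\end{bmatrix}\prec0,\tag{19}$$
where $*$ denotes symmetric blocks. The rate $\beta$ does not appear.

Let $\hat x^a$ be the observer (3) with $L=Q^{-1}X$, and let $\hat x^b$ be the estimate of the bank. Start both at $\hat x(0)$. With $d=\hat x^b-\hat x^a$, define
$$\dot\eta=-a\eta+\varepsilon|d|,\quad\eta(0)=0,\qquad\hat x=\hat x^a+\min\{1,\eta/|d|\}\,d,\tag{20}$$
where the correction is zero when $d=0$.

**Theorem 5.** *Let $\gamma$ be admissible for the rate $\beta$, and let (19) hold. For suitable $a,\varepsilon>0$, the observer (20) satisfies (4) with $\mu=\sqrt\zeta$.*

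**Proof:** Write $e^a=x-\hat x^a$ and $e^b=x-\hat x^b$. By (2) and (19), for some $\varepsilon_0>0$,
$$\tfrac d{dt}\big((e^a)^TQe^a\big)+|He^a|^2+\varepsilon_0|e^a|^2\le(\zeta-\varepsilon_0)|w|^2.$$
When $w=0$, this gives $|e^a(t)|\le c_1\mathrm e^{-2a(t-s)}|e^a(s)|$ for $t\ge s$ and some $a,c_1>0$. This fixes $a$.

Let $e(0)=0$. The same inequality and Theorem 4 give $\|d\|\le c\|w\|$. Since $|\hat x-\hat x^a|\le\eta$,
$$\|z\|\le\big(\sqrt{\zeta-\varepsilon_0}+c\|H\|\varepsilon/a\big)\|w\|.$$
For small $\varepsilon$ this is at most $\sqrt\zeta\,\|w\|$.

Now let $w=0$. Choose $S>0$ with $c_1\mathrm e^{-2aS}\le\varepsilon\mathrm e^{-a(S+1)}$. For $t\ge S+1$, average the decay estimate over $s\in\mathcal I=[t-S-1,t-S]$:
$$|e^a(t)|\le c_1\mathrm e^{-2aS}\int_{\mathcal I}\big(|d|+|e^b|\big)\le\eta(t)+c_1\int_{\mathcal I}|e^b|.$$
Since $|\hat x-\hat x^b|=\max(0,|d|-\eta)$ and $|d|\le|e^a|+|e^b|$,
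$$|e(t)|\le2|e^b(t)|+c_1\int_{\mathcal I}|e^b|.$$
Theorem 4 bounds the right side by $c\,\mathrm e^{-\beta't}|e(0)|$. On $[0,S+1]$, use $|e|\le\max(|e^a|,|e^b|)$. $\triangle$

**Remark 5.** Theorem 5 contains [1, Theorem 5] for globally Lipschitz systems. In the notation of [1], the second LMI there gives $\|P\|<1/(2\gamma)$. For $\tau=1/(2\gamma^2)$, it follows that
$$\tau\gamma^2I+P^2/\tau\preceq I\preceq\tfrac12(\gamma+\gamma^{-1})I.$$
Adding the first LMI of [1] to the Schur complement of its third then gives (19), with $Q=P$, $X=F$ and the extra term $2\beta P$. That term also shows that $\gamma$ is admissible.

## 6 Illustrative Examples

**Example 1.** Consider the unstructured plant
$$A=\begin{bmatrix}0&0&2\\0&0&M^2\\0&-1&0\end{bmatrix},\qquad C=[\,1\ \ 0\ \ 0\,],\qquad M\ge1.$$
Here $\sigma_2=2$. The Gram matrix of $\lambda I-A$ on $\ker C$, minus $I$, has nonnegative diagonal and determinant $\lambda^2(\lambda^2+2M^2+2)$. Thus $\gamma_1=1$, attained at $\lambda=0$. By Theorem 1, $\gamma^*=1$ for every $\beta\ge0$.

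Quadratic designs cannot reach $\gamma=2/M$. The vectors $e^\pm=(0,M,\pm1)^T$ and $v^\pm=(\mp2,0,0)^T$ satisfy
$$|v^\pm|<\tfrac2M|e^\pm|,\qquad Ce^\pm=0,\qquad Ae^\pm+v^\pm=\pm Me^\mp.$$
At these points both the output error and its derivative vanish, and so do the corrections used in [1, 3, 7–10]. For every symmetric $P$, the two numbers $(e^\pm)^TP(Ae^\pm+v^\pm)$ sum to zero. No quadratic form can decrease strictly at both points.

Moreover, $e=(0,M,\mathrm i)^T$ satisfies $|(\mathrm iMI-A)e|=2$. The complex distance to undetectability is therefore below $2/M$, which also limits the $H_\infty$ condition of [6]. The improvement factor exceeds $M/2$, and the bank needs only $k=1$. The scaling of this plant follows known examples that separate real and complex distances [22].

**Example 2.** For the unstructured chain of three integrators with $y=x_1$, we have $\sigma_2=1$ and
$$\gamma_1^2=\min_{\lambda\ge-\beta}(1+\lambda^2-|\lambda|)=\tfrac34.$$
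So $\gamma^*=\sqrt3/2$ for every $\beta\ge0$.

For large $\beta$, the observer (3) falls short whatever Lyapunov function is used. With $\Phi(x)=(\theta x_3,0,0)^T$, its characteristic polynomial is $s^3+l_1s^2+(l_2+\theta l_3)s+l_3$. A rate $\beta>0$ at $\theta=0$ forces $l_2/l_3=-\sum_i1/s_i\le3/\beta$, where the $s_i$ are the roots. Stability at $\theta=-\gamma$ then requires $\gamma<3/\beta$.

**Example 3.** Let $\rho\ge0$ and
$$\dot x_1=x_3+\Phi(x_2,u),\qquad\dot x_2=\rho x_2+x_3,\qquad\dot x_3=-x_2+\rho x_3,\qquad y=x_1.$$
The zeros are $\rho\pm\mathrm i$, and their plane contains $h=(0,0,1)^T$, for which $Eh=0$ and $Fh\ne0$. Theorem 3 gives $\gamma^*=\infty$ for every rate.

In contrast, the vectors $e^\pm=(0,1,\pm1)^T$ with $v^\pm=\mp1$ satisfy $Ae^\pm+Gv^\pm=\rho e^\pm\pm e^\mp$. As in Example 1, no positive definite quadratic form decreases strictly at both points, so quadratic designs require $\gamma<1$.

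**Example 4.** Theorem 1 also gives the exact limits for two benchmarks of [1].

For the flexible joint arm, treated as unstructured in its original coordinates, $\sigma_2=48.6$. The Gram matrix minus $I$ has nonnegative diagonal and determinant $\lambda^2(\lambda^2+2398.96)$. Hence $\gamma^*=1$ at every rate, whereas [1] reports $0.4472$.

For $A=\begin{bmatrix}0&1\\1&-1\end{bmatrix}$ and $C=[\,0\ \ 1\,]$, (8) gives $\gamma^*=1$. The value $1.1933$ printed in [1] cannot hold for these data, because $\Phi(x)=(0,-x_1)^T$ creates an unobservable eigenvalue at zero.

**Example 5.** Let $\dot x=-x+\Phi(x,u)$, $y=x+w$, $H=1$ and $\gamma<1$. Since $C=1$, this $\gamma$ is admissible for every rate. Inequality (19) holds for every $\zeta>0$ with $X=0$ and $Q=\tau$ large. Theorem 5 therefore gives any $\mu>0$ at any rate. For $\beta>1$, an observer (3) of rate $\beta$ needs $L>\beta-1$, and at $\Phi=0$ its gain exceeds $1-1/\beta$.

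## 7 Conclusions

The maximum admissible Lipschitz constant over all observers was determined for unstructured plants with $\gamma_1\le\sigma_2$, for unstructured plants with two unmeasured states, and for left invertible plants. Every smaller constant is tolerated by a bank of Luenberger observers designed from an LMI with a possibly indefinite matrix. For admissible constants, the prescribed decay rate does not increase the attenuation level certified by (19). Two questions remain open here. For unstructured plants with at least three unmeasured states and $\sigma_2<\gamma_1$, Theorem 1 gives only $\sigma_2\le\gamma^*\le\gamma_1$. The smallest attenuation level over all causal observers is also not determined.
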